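# Ensemble sampling with stochastic gradients: unconverged models suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble sampling was designed for models trained a few gradient steps at a time, but its regret analyses require every model to be fitted to convergence. We remove this requirement for $d$-dimensional stochastic linear bandits with horizon $T$. An ensemble of $\tilde O(d)$ models, each taking one variance-reduced stochastic gradient step per round on a replayed observation, has expected regret $\tilde O(d^{3/2}\sqrt T)$, the rate of Thompson sampling. The action sets may be infinite and adaptively chosen, and the design may be arbitrarily ill-conditioned. Even one step every $\tilde\Theta(d)$ rounds suffices, which reduces the amortised arithmetic cost to $\tilde O(d)$ per round. The proof shows that the ensemble's spread accounts for its own optimisation error. By contrast, pairing the same gradient-trained estimate with exact confidence widths can give nearly linear regret.

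## 1 Introduction

Ensemble sampling (Lu and Van Roy, 2017) trains several models on differently perturbed copies of the data and lets a random one choose each action. Its purpose is to make exploration possible when a model can be trained but a posterior cannot be computed. In deep reinforcement learning, training means a few stochastic gradient steps on observations drawn from a replay buffer (Osband et al., 2016).

The theory concerns a different procedure. Janz, Litvak and Szepesvári (2024) proved that order $d\log T$ models give $\tilde O(d^{5/2}\sqrt T)$ regret in linear bandits, and later work reached $\tilde O(d^{3/2}\sqrt T)$ (Janz, Akhavan and Szepesvári, 2026; Hwang and Oh, 2026). In these results, every model solves a least-squares problem exactly in every round. A learner able to do that could equally run Thompson sampling, and Janz et al. (2024) note that their algorithm has no clear advantage over it. Whether ensemble sampling works with the training it was designed for has remained open.

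One cannot settle this by showing that gradient descent stays close to the exact fit. Suppose that a new direction first appears in $N$ consecutive observations around round $T/2$. Its statistical uncertainty falls at once to $N^{-1/2}$, but uniform replay takes order $T/N$ rounds to return to any of these observations. Throughout that period, optimisation error can far exceed statistical error.

We show that ensemble sampling nevertheless retains the regret of Thompson sampling, up to logarithmic factors. The perturbations are trained by the same gradient steps as the estimate, so the models continue to disagree wherever training has fallen behind. We make this precise through a confidence width defined by the gradient steps actually taken.

## 2 Gradient-trained ensemble sampling

This section gives the setting, the algorithm and the results, followed by a comparison with earlier work. Our notation is as follows.

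**Constants.** We take $T\ge2$ and put $L=\log(2dT)$. The symbols $C,c$ denote positive universal constants that may change between occurrences, and $\tilde O$ hides powers of $L$. We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$.

**Vectors and matrices.** The Euclidean norm is $|x|$, the operator norm is $\|A\|$, and $\|x\|_V^2=x^\top Vx$. The positive semidefinite order is $\preceq$, and $e_i$ is a standard basis vector.

### 2.1 Problem setting: linear bandits with changing action sets

In round $t\in[T]$, the learner receives a nonempty compact subset $\mathcal X_t$ of the unit ball of $\mathbb R^d$, selects $X_t\in\mathcal X_t$, and observes $Y_t$. The set may depend on the entire past, including the learner's earlier random draws.

**Assumption 1.** For a fixed $\theta^\star$ with $|\theta^\star|\le1$, we have $Y_t=\langle X_t,\theta^\star\rangle+Z_t$. Conditionally on everything preceding this reward, $\mathbb E e^{aZ_t}\le e^{a^2/2}$ for all $a\in\mathbb R$.

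With $J_t(\theta)=\max_{x\in\mathcal X_t}\langle x,\theta\rangle$, the regret is
$$R(T)=\sum_{t=1}^T\big(J_t(\theta^\star)-\langle X_t,\theta^\star\rangle\big).$$
The design matrix $V_t=\lambda I+\sum_{i\le t}X_iX_i^\top$ will appear only in the analysis.

### 2.2 Algorithm: ensemble sampling with replay

Fix a number of perturbations $m$, a scale $r$, a regulariser $\lambda$, a step size $\gamma$ and a training period $k$. We assume that $k$ divides $T$, rounding the horizon up if necessary.

Draw $S_0^1,\dots,S_0^m$ independently and uniformly from $\{\pm\sqrt\lambda\}^d$. After each observation, draw a uniform subset of $[m]$ of size $\ell=\lceil m/k\rceil$. Set $U_t^j=\pm\sqrt{m/\ell}$ on this subset, with independent fair signs, and $U_t^j=0$ elsewhere. Let
$$S_t^j=S_{t-1}^j+U_t^jX_t.$$
When $k=1$, the targets $U_t^j$ are just independent signs. Symmetrised ensemble sampling, as in Janz et al. (2024), would use the exact minimisers of the $2m$ losses
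$$\frac12\sum_{i\le t}\big(\langle X_i,\theta\rangle-Y_i\mp rU_i^j\big)^2+\frac\lambda2\big|\theta\mp rS_0^j/\lambda\big|^2. \tag{1}$$

We instead run stochastic gradient descent on these losses, using $K$ independent *streams* of replay indices. Stream $g$ holds the models $\hat\theta^g\pm r\tilde\theta^{g,j}$, $j\in[m]$. We call $\hat\theta^g$ its *centre*. To reduce variance, stored observation $i$ carries a scalar *baseline* $\hat Y_{t,i}$, shared by all models.

**Algorithm 1.** Initialise $\hat\theta^g=0$ and $\tilde\theta^{g,j}=S_0^j/\lambda$. In round $t$:

1. Draw one of the $2Km$ models uniformly, call it $\theta_t$, and play $X_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_t\rangle$. Break ties by a fixed measurable rule.
2. Store $(X_t,Y_t)$, and update the vectors $S_t^j$ and the baselines.
3. If $k$ divides $t$, then independently for each $g\in[K]$, draw $\iota$ uniformly from $[t]$ and set
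$$\hat\theta^g\leftarrow\hat\theta^g-\gamma\Big[tX_\iota\big(\langle X_\iota,\hat\theta^g\rangle-\hat Y_{t,\iota}\big)+\sum_{i\le t}X_i(\hat Y_{t,i}-Y_i)+\lambda\hat\theta^g\Big], \tag{2}$$
$$\tilde\theta^{g,j}\leftarrow\tilde\theta^{g,j}-\gamma\Big[tX_\iota\langle X_\iota,\tilde\theta^{g,j}\rangle-S_t^j+\lambda\tilde\theta^{g,j}\Big],\qquad j\in[m]. \tag{3}$$

Whatever the baselines, every model thus takes one unbiased stochastic gradient step on its loss (1). The sum in (2) is stored as a single vector and adjusted whenever a baseline changes.

**Assumption 2.** With probability at least $1-1/T$, for all $t\in[T]$,
$$\sum_{i\le t}\big(\hat Y_{t,i}-\langle X_i,\theta^\star\rangle\big)^2\le B^2.$$

Baselines therefore need only fit past observations. Appendix A constructs *dyadic baselines* with $B^2=CdL^2$, using an amortised $O(L^2)$ single-observation updates per round, each costing $O(d)$.

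### 2.3 Regret bound for gradient-trained ensemble sampling

**Theorem 1.** *There are universal constants $C_0,C$ with the following property. Let $0<\eta\le1/(C_0L^4)$, and take*
$$m=\lceil C_0dL^3\rceil,\quad K=\lceil3L\rceil,\quad\lambda=\frac k\eta,\quad\gamma=\frac\eta{T+\lambda},\quad r=C_0\sqrt{L(\lambda+dL+\eta B^2)}.$$
*Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbb ER(T)\le CL^{9/2}d\sqrt{(k/\eta+dL+\eta B^2)\,T}.$$

**Corollary 2.** *Under Assumption 1, with the dyadic baselines, $\eta=1/(C_0L^4)$ and any $k\le m$,*
$$\mathbb ER(T)\le CL^8d^{3/2}\sqrt T.$$
*For $k=m$, the algorithm uses one linear maximisation and an amortised $O(dL^2)$ further arithmetic operations per round.*

*Proof.* Substitute $k/\eta\le CdL^7$ and $B^2=CdL^2$ into Theorem 1. The perturbations, gradient steps and baselines together cost $O(d(\ell+Km/k+L^2))$ per round. ∎

It might seem better still to compute the uncertainty exactly. The following result, proved in Appendix E, shows otherwise.

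**Proposition 3.** *Let $d=2$, let rewards be noiseless, and take $\hat Y_{t,i}=Y_i$. Train the centres as in Theorem 1, with $\lambda\le T/100$ and $4k$ dividing $T$. Suppose that each action maximises $\langle x,\hat\theta^g\rangle+\phi_t(x)$ for some stream $g$, where the possibly random bonus satisfies $|\phi_t(x)|\le\rho\|x\|_{V_{t-1}^{-1}}$ for some $\rho\ge1$. Then, for some $\theta^\star$ and deterministic action sets of size at most two,*
$$\mathbb ER(T)\ge\frac{cT}{K\rho^2}-C\rho^2.$$

For polylogarithmic $\rho$ and $\lambda$, this is nearly linear in $T$. Algorithm 1 trains its centres by the same rule and has regret $\tilde O(\sqrt T)$ on the same instance.

**Remark 1 (No baselines).** The choice $\hat Y_{t,i}=Y_i$ makes (2) ordinary stochastic gradient descent and satisfies Assumption 2 with $B^2=CTL$. Taking $k=1$ and $\eta=T^{-1/2}\wedge(C_0L^4)^{-1}$ gives regret $\tilde O(dT^{3/4}+d^{3/2}\sqrt T)$.

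### 2.4 Comparison to related results

**Remark 2 (Ensemble sampling).** Lee and Oh (2024) obtain $\tilde O(d^{3/2}\sqrt T)$ regret with an ensemble size linear in the number of actions. Janz et al. (2026) obtain it with $O(d\log T)$ models, and Hwang and Oh (2026) with $O(d\log d+d\log\log T)$ periodically redrawn models. These algorithms, like linear Ensemble++ (Li et al., 2024), use $V_t^{-1}$ and spend at least order $d^2$ operations per round. The nonlinear guarantees of Sun et al. (2025) also concern converged or nearly converged fits. Our bound needs neither convergence nor a design matrix. It has more logarithmic factors, and it holds in expectation, whereas those bounds hold with high probability.

**Remark 3 (Gradient-based bandit algorithms).** The regret bounds of Korda et al. (2015) and Ding et al. (2021) rely on a well-conditioned design. Langevin Thompson sampling (Xu et al., 2022) takes a number of full-gradient steps per round that grows with the condition number of $V_t$, which can be of order $t$. Online gradient descent without replay gives order $T^{3/4}$ regret for a fixed number of actions (Foster and Rakhlin, 2020).

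**Remark 4 (Borrowed ingredients).** The control variate in (2) follows Johnson and Zhang (2013), and collecting the perturbations into a linear term follows Antorán et al. (2023). Our sparse targets are a form of CountSketch (Charikar et al., 2002). The idea that uncertainty should include the error of an unfinished computation appears, for Gaussian process regression, in Wenger et al. (2022).

## 3 Analysis of gradient-trained ensemble sampling

Section 3.1 gives a regret bound that needs the models to be accurate only on average over time. Section 3.2 deduces Theorem 1 from this and a calibration theorem, which is proved in Sections 3.3 and 3.4.

Since $R(T)\le2T$, Theorem 1 is trivial if $\lambda>T$ or $m>T$. We assume henceforth that $\lambda,m\le T$.

### 3.1 Master theorem: optimism with accuracy on average

**Theorem 4.** *Suppose that in each round the learner acts greedily for a uniformly drawn member of a finite ensemble, and that $\lambda\ge1$. Let $D_t^2$ be the ensemble average of $\|\theta-\theta^\star\|_{V_{t-1}}^2$. Let $\mathcal O_t$ be an event, determined before the draw, on which at least a fraction $p$ of the members are optimistic, meaning that $J_t(\theta)\ge J_t(\theta^\star)$. Then*
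$$\mathbb ER(T)\le\frac5p\Big(2dL\;\mathbb E\sum_{t=1}^TD_t^2\mathbf 1[\mathcal O_t]\Big)^{1/2}+2\sum_{t=1}^T\mathbb P(\mathcal O_t^c).$$

The proof, in Appendix B, adapts the argument of Abeille and Lazaric (2017) and Janz et al. (2024). We will also use two lemmas. The first is Theorem 1 of Abbasi-Yadkori et al. (2011).

**Lemma 5.** *Let $y_i\in\mathbb R^d$ be predictable, let $\xi_i$ be adapted and conditionally $1$-subgaussian, and put $\bar V_n=aI+\sum_{i\le n}y_iy_i^\top$ for some $a>0$. With probability at least $1-\delta$, for all $n$,*
$$\Big\|\sum_{i\le n}\xi_iy_i\Big\|_{\bar V_n^{-1}}^2\le2\log(1/\delta)+\log\det(\bar V_n/a).$$

**Lemma 6.** *Let $G$ be a random matrix with $0\preceq G\preceq\eta I$, $\eta\le1/6$ and $\mathbb EG=H\succ0$. Let $\zeta$ be a centred random vector, possibly dependent on $G$. For fixed vectors $z,f$,*
$$\mathbb E|(I-G)z+f+\zeta|^2\le|z|^2-\|z\|_H^2+3\|f\|_{H^{-1}}^2+3\mathbb E|\zeta|^2.$$

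*Proof.* The left side equals $|z|^2-2\|z\|_H^2+2\langle z,f\rangle+\mathbb E|-Gz+f+\zeta|^2$. The third term is at most $\frac12\|z\|_H^2+2\|f\|_{H^{-1}}^2$. Since $G^2\preceq\eta G$ and $H\preceq\eta I$, the last is at most $3\eta\|z\|_H^2+3\eta\|f\|_{H^{-1}}^2+3\mathbb E|\zeta|^2$. ∎

### 3.2 Proof of Theorem 1: the regret bound

Index the gradient steps by $u\in[n]$, where $n=T/k$. Subscripts on models count gradient steps. Let $\mathcal G_u$ be the history just before the replay indices of step $u$ are drawn. We omit the stream index when it is fixed.

At step $u$, with $t=ku$, put
$$G_u=\gamma(tX_\iota X_\iota^\top+\lambda I),\qquad H_u=\mathbb E[G_u\mid\mathcal G_u]=\gamma V_{ku}.$$
Then $0\preceq G_u\preceq\eta I$, and $H_u$ is nondecreasing in $u$. Define also
$$b_{t,i}=\hat Y_{t,i}-\langle X_i,\theta^\star\rangle,\qquad S_t^0=\sum_{i\le t}X_iZ_i-\lambda\theta^\star,\qquad\zeta_u=\gamma\Big(tX_\iota b_{t,\iota}-\sum_{i\le t}X_ib_{t,i}\Big).$$
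Updates (2) and (3) become
$$\begin{aligned}\hat\theta_u-\theta^\star&=(I-G_u)(\hat\theta_{u-1}-\theta^\star)+\gamma S_{ku}^0+\zeta_u,\\ \tilde\theta_u^j&=(I-G_u)\tilde\theta_{u-1}^j+\gamma S_{ku}^j.\end{aligned}\tag{4}$$

A gradient-trained perturbation depends on the whole path $(S_t^j)_t$. We therefore need a two-time version of the singular value bound of Janz et al. (2024). It is proved in Appendix C. Fix $\varepsilon=1/(200L)$.

**Lemma 7.** *With probability at least $1-C/T$, the following hold for all $0\le t,t'\le T$ and $v,v'\in\mathbb R^d$.*

1. $\big|m^{-1}\sum_{j=1}^m\langle v,S_t^j\rangle\langle v',S_{t'}^j\rangle-v^\top V_{t\wedge t'}v'\big|\le\varepsilon\|v\|_{V_t}\|v'\|_{V_{t'}}$.
2. $m^{-1}\sum_{j\in\mathcal J}\langle v,S_t^j\rangle^2\le\varepsilon\|v\|_{V_t}^2$ *for every* $\mathcal J\subset[m]$ *with* $|\mathcal J|\le c\varepsilon^2m$.
3. $\|S_t^j\|_{V_t^{-1}}^2\le CdL$ *for every* $j\in[m]$.

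Let $\beta=C\sqrt{dL}$ for a large enough $C$. Call step $u$ *regular* if, at $t=ku$,
$$\|S_t^0\|_{V_t^{-1}}\le\sqrt\lambda+\beta,\qquad\max_{j\in[m]}\|S_t^j\|_{V_t^{-1}}\le\beta,\qquad\sum_{i\le t}b_{t,i}^2\le B^2. \tag{5}$$
Regularity is $\mathcal G_u$-measurable. By Lemmas 5 and 7 and Assumption 2, all steps are regular with probability at least $1-C/T$. The vector $\zeta_u$ is conditionally centred, and at a regular step
$$\mathbb E[|\zeta_u|^2\mid\mathcal G_u]\le\gamma^2tB^2\le\gamma\eta B^2. \tag{6}$$
For the analysis, define the *censored* iterates by running (4) with the same matrices $G_u$ but dropping its additive terms at irregular steps. They equal the actual iterates when every step is regular.

We now introduce the confidence width. Given a stream, a step $s$ and $x\in\mathbb R^d$, apply the stream's gradient steps to $x$ in reverse order:
$$x_s=x,\qquad x_{u-1}=(I-G_u)x_u\quad(1\le u\le s).$$
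Set
$$w_s(x)^2=\frac{|x_0|^2}\lambda+\gamma\sum_{u=1}^s|x_u|^2. \tag{7}$$
If every $G_u$ equalled a fixed $\gamma V$, this would converge to $x^\top(2V-\gamma V^2)^{-1}x$, about half the usual squared width. At finite $s$, it stays large in directions that the gradient steps have not yet contracted.

**Theorem 8 (Calibration).** *With probability at least $1-C/T$, both of the following hold for every $s\in\{0,\dots,n\}$.*

*(a) For every stream $g$ and every $x$, at least $cm/L^2$ indices $j$ satisfy $|\langle x,\tilde\theta_s^{g,j}\rangle|\ge w_s^g(x)/2$.*

*(b) There is a stream $g$ such that $|\langle x,\hat\theta_s^g-\theta^\star\rangle|\le rw_s^g(x)/2$ for every $x$.*

*Proof of Theorem 1.* Round $t$ uses the models of step $s=\lfloor(t-1)/k\rfloor$. On the event of Theorem 8, take $x$ to be an optimal action of that round and $g$ to be the stream from (b). For each index $j$ from (a), one of the two signs gives
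$$\langle x,\hat\theta_s^g\pm r\tilde\theta_s^{g,j}\rangle\ge\langle x,\theta^\star\rangle=J_t(\theta^\star).$$
Hence at least a fraction $p=c/L^3$ of the $2Km$ models are optimistic. Let $\mathcal O_t$ be the event that at least this fraction are optimistic in round $t$ and that the current models equal their censored versions. This event is determined before the draw, and $\mathbb P(\mathcal O_t^c)\le C/T$.

It remains to bound the average error. Let $z_u$ be the censored version of $\hat\theta_u^g\pm r\tilde\theta_u^{g,j}-\theta^\star$. Summing Lemma 6 over steps and using (5) and (6) gives
$$\gamma\,\mathbb E\sum_{u=1}^n\|z_{u-1}\|_{V_{ku}}^2\le\mathbb E|z_0|^2+3n\gamma\big[(\sqrt\lambda+(1+r)\beta)^2+\eta B^2\big].$$
Here $|z_0|^2\le2+2r^2d/\lambda$. The iterate $z_{u-1}$ is used for $k$ rounds, in each of which $V_{t-1}\preceq V_{ku}$. Multiply by $k/\gamma=\lambda(T+\lambda)\le2\lambda T$ and average over the models. Since $r^2\ge\lambda+\eta B^2$, we obtain
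$$\mathbb E\sum_{t=1}^TD_t^2\mathbf 1[\mathcal O_t]\le Cr^2dLT.$$
Theorem 4 now gives $\mathbb ER(T)\le CL^4rd\sqrt T$, which is the claimed bound. ∎

**Remark 5 (Other reward models).** The rewards enter the proof only through (5). If the sum in (2) is deleted, then (4) holds with $S_t^0=\sum_iX_ib_{t,i}-\lambda\theta^\star$, whose $V_t^{-1}$-norm is at most $\sqrt\lambda+B$. For this variant, Theorem 1 holds under Assumption 2 alone, with $B^2$ replacing $\eta B^2$ in both $r$ and the bound. It therefore covers mean rewards $\mu(\langle x,\theta^\star\rangle)$ for any nondecreasing $1$-Lipschitz $\mu$, whenever an offline fit supplies the baselines.

### 3.3 Setting up to prove Theorem 8: control of the reversed steps

Fix a stream, a step $s$ and a vector $x$, and write $w=w_s(x)$. The norms $|x_u|$ are nondecreasing in $u$. Moreover, every recursion $z_u=(I-G_u)z_{u-1}+f_u$ satisfies
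$$\langle x_u,z_u\rangle=\langle x_{u-1},z_{u-1}\rangle+\langle x_u,f_u\rangle. \tag{8}$$

Partition the steps by age into the windows
$$W_i=\{u\in[s]:2^i\le s-u+1<2^{i+1}\},\qquad 1\le2^i\le s.$$
There are at most $2L$ windows. Window $W_i$ has at most $2^i$ elements, the last being $u_i=s+1-2^i$. Put $h_i=\sqrt{\gamma2^i}\,|x_{u_i}|$.

**Claim 9.** *We have $\sum_ih_i^2\le3w^2$, and hence $(\sum_ih_i)^2\le6Lw^2$.*

*Proof.* Clearly $h_0^2\le w^2$. For $i\ge1$, the window $W_{i-1}$ has exactly $2^{i-1}$ elements, all later than $u_i$. Thus $h_i^2\le2\gamma\sum_{u\in W_{i-1}}|x_u|^2$. Sum over $i$, then use Cauchy–Schwarz. ∎

The vectors $x_u$ depend on the future, so martingale bounds do not apply to them directly. We instead control two matrix processes that run forwards:
$$\Gamma_0=0,\qquad\Gamma_u=(I-G_u)\Gamma_{u-1}(I-G_u)+H_u,$$
$$M_a^a=0,\qquad M_u^a=(I-G_u)M_{u-1}^a+H_u-G_u\quad(u>a).$$
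By induction,
$$x_u^\top\Gamma_ux_u=\sum_{l=1}^u\|x_l\|_{H_l}^2,\qquad x_u^\top M_u^a=\sum_{l=a+1}^ux_l^\top(H_l-G_l). \tag{9}$$

**Lemma 10.** *With probability at least $1-1/T$, for every stream, all $N\in[n]$ and all $0\le a<u\le n\wedge(a+N)$,*
$$\|\Gamma_u\|\le2\qquad\text{and}\qquad\|M_u^a(I+NH_u)^{-1/2}\|\le\varepsilon.$$

The proof is in Appendix D. On this event, (9) and Cauchy–Schwarz give
$$\sqrt\gamma\sum_{u\in W_i}\|x_u\|_{H_u}\le\sqrt2\,h_i. \tag{10}$$

### 3.4 Proof of Theorem 8

*Part (a).* Work on the events of Lemmas 7 and 10. The argument is then deterministic. Put $v_0=x_0/\lambda$ and $v_u=\gamma x_u$ for $u\ge1$. By (4) and (8),
$$\langle x,\tilde\theta_s^j\rangle=\sum_{u=0}^s\langle v_u,S_{ku}^j\rangle.$$
By (10) and Claim 9,
$$\mathcal N:=\sum_{u=0}^s\|v_u\|_{V_{ku}}\le w+\sqrt2\sum_ih_i\le5\sqrt L\,w,$$
so $\varepsilon\mathcal N^2\le w^2/8$. Expanding the square and applying Lemma 7(1) to each pair of times gives
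$$\frac1m\sum_{j=1}^m\langle x,\tilde\theta_s^j\rangle^2\ge Q-\frac{w^2}8,\qquad\text{where }Q=\sum_{l,u=0}^sv_l^\top V_{k(l\wedge u)}v_u. \tag{11}$$

The central step is to compare $Q$ with $w^2$. We have $V_0v_0=x_0$ and $V_{kl}v_l=H_lx_l$ for $l\ge1$. Grouping the terms of $Q$ by their larger index,
$$Q=\frac{|x_0|^2}\lambda+\gamma\sum_{u=1}^s\Big[2\Big\langle x_0+\sum_{l=1}^uH_lx_l,\;x_u\Big\rangle-\|x_u\|_{H_u}^2\Big].$$
The definition of the reversed steps gives $x_0+\sum_{l=1}^uG_lx_l=x_u$. Therefore
$$Q=\frac{|x_0|^2}\lambda+\gamma\sum_{u=1}^s\big(2|x_u|^2-\|x_u\|_{H_u}^2\big)+2\gamma\sum_{u=1}^s\sum_{l=1}^ux_l^\top(H_l-G_l)x_u. \tag{12}$$
Since $H_u\preceq I$, the first two terms sum to at least $w^2$.

For the last term, let $u\in W_{i'}$ and split the inner sum among the windows $W_i$ with $i\ge i'$. Put $a=\min W_i-1$ and $a'=u\wedge u_i$. By (9), the part belonging to $W_i$ equals $x_{a'}^\top M_{a'}^ax_u$. Apply Lemma 10 with $N=2^i$. Using $H_{a'}\preceq H_u$ and the monotonicity of $|x_u|$, this part has absolute value at most
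$$\varepsilon|x_{u_i}|\big(|x_{u_{i'}}|+2^{i/2}\|x_u\|_{H_u}\big).$$
Multiply by $\gamma$ and sum over $u\in W_{i'}$. By (10) and $i'\le i$, the result is at most $(1+\sqrt2)\varepsilon h_ih_{i'}$. The last term of (12) thus has absolute value at most
$$5\varepsilon\Big(\sum_ih_i\Big)^2\le30\varepsilon Lw^2=0.15w^2.$$
It follows that the mean square in (11) is at least $0.7w^2$.

Finally, let $\mathcal J=\{j:|\langle x,\tilde\theta_s^j\rangle|\ge w/2\}$. If $w=0$, then $\mathcal J=[m]$. Otherwise, suppose that $|\mathcal J|\le c\varepsilon^2m$. Lemma 7(2) and the triangle inequality give
$$\frac1m\sum_{j\in\mathcal J}\langle x,\tilde\theta_s^j\rangle^2\le\varepsilon\mathcal N^2\le\frac{w^2}8.$$
The full mean square would then be at most $w^2/8+w^2/4$, a contradiction. This proves (a).

*Part (b).* For $s=0$, we have $|\langle x,\theta^\star\rangle|\le\sqrt\lambda\,w$. Fix $s\ge1$ and consider the censored centres. Let $y_u^{g,i}$ follow the censored first recursion in (4) during $W_i$, starting from zero just before that window. Set it to zero at earlier steps and hold it constant afterwards. By (8), the censored centre satisfies
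$$\langle x,\hat\theta_s^g-\theta^\star\rangle=-\langle x_0,\theta^\star\rangle+\sum_i\langle x_{u_i},y_s^{g,i}\rangle. \tag{13}$$

Put $\sigma^2=3[(\sqrt\lambda+\beta)^2+\eta B^2]$. By Lemma 6, (5) and (6), a step in $W_i$ increases $|y_u^{g,i}|^2$ by at most $\gamma\sigma^2$ in conditional expectation. Hence
$$\Psi_u^g=\sum_i2^{-i}\Big(\frac{|y_u^{g,i}|^2}\gamma+\sigma^2\,\#\{l\in W_i:l>u\}\Big)$$
is nonnegative and satisfies $\mathbb E[\Psi_u^g\mid\mathcal G_u]\le\Psi_{u-1}^g$ and $\Psi_0^g\le2L\sigma^2$.

Given $\mathcal G_u$, the variables $\Psi_u^1,\dots,\Psi_u^K$ are independent, because each depends only on its own replay index. Their product is therefore a supermartingale, and Markov's inequality gives
$$\mathbb P\big(\min_g\Psi_s^g>4L\sigma^2\big)\le2^{-K}\le T^{-2}.$$
For a stream with $\Psi_s^g\le4L\sigma^2$, equation (13), Cauchy–Schwarz and Claim 9 show that, for every $x$,
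$$|\langle x,\hat\theta_s^g-\theta^\star\rangle|\le\sqrt\lambda\,w+\Big(\Psi_s^g\sum_ih_i^2\Big)^{1/2}\le\big(\sqrt\lambda+\sigma\sqrt{12L}\big)w.$$
This is at most $rw/2$ when $C_0$ is large enough. Take a union bound over $s$ and intersect with the event that all steps are regular. ∎

**Remark 6 (Why several streams?).** Replaying one observation with a poor baseline can displace a centre for many rounds. Independent streams make it unlikely that all centres are displaced at once, and Theorem 4 needs optimism from only one of them.

## 4 Discussion

Ensemble sampling attains the regret of Thompson sampling, up to logarithmic factors, without fitting its models to convergence. Identity (12) explains why: the variance that persistent perturbations acquire under gradient descent matches the width (7), which also bounds the error of the unconverged estimate. Proposition 3 shows that exact statistical widths lack this property.

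Some limitations remain. The algorithm knows the horizon and stores all observations, and we have not optimised the logarithmic factors. Our $\sqrt T$ rate uses variance reduction; without it we prove only $T^{3/4}$. The proof also requires the models within a stream to share the matrices $G_u$. This fails when every model has its own replay indices, and it fails for nonlinear networks, where each model has its own curvature. Extending Theorem 8 to these cases is open.

## Appendix A: The dyadic baselines

We combine the block scheme of Bentley and Saxe (1980) with randomised Kaczmarz iterations (Strohmer and Vershynin, 2009).

In round $t$, let $a$ be the largest power of two dividing $t$, and take the block of the last $a$ observations. Starting from $(\vartheta,\alpha)=0\in\mathbb R^d\times\mathbb R^a$, repeat the following $\lceil16aL\rceil$ times: draw $i$ uniformly from the block and set
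$$(\vartheta,\alpha)\leftarrow(\vartheta,\alpha)+\tfrac12\big(Y_i-\langle X_i,\vartheta\rangle-\alpha_i\big)(X_i,e_i).$$
Then set $\hat Y_{t,i}=\langle X_i,\vartheta\rangle$ on the block, leaving the other baselines unchanged. The block sizes sum to $O(TL)$, so there are $O(TL^2)$ iterations in all, each costing $O(d)$.

**Lemma 11.** *Under Assumption 1, these baselines satisfy Assumption 2 with $B^2=CdL^2$.*

*Proof.* Consider the equations $\langle X_i,\vartheta\rangle+\alpha_i=Y_i$ on a block. Their minimum-norm solution has squared norm at most $\sum_iY_i^2$. Its first component $\bar\vartheta$ is the block's ridge estimate with regulariser $1$.

The difference $z$ between the iterate and this solution stays in the span of the rows $(X_i,e_i)$. Their Gram matrix is at least $I$, so $\sum_i\langle(X_i,e_i),z\rangle^2\ge|z|^2$. Each row has squared norm at most $2$, so an iteration reduces $|z|^2$ by at least $\frac12\langle(X_i,e_i),z\rangle^2$. Hence $\mathbb E|z|^2$ contracts by a factor $1-1/(2a)$ per iteration. Since $\mathbb EY_i^2\le2$, the output satisfies
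$$\mathbb E\sum_i\langle X_i,\vartheta-\bar\vartheta\rangle^2\le2T^2e^{-8L}.$$
By Markov's inequality, this sum is at most $1$ on all $T$ blocks with probability at least $1-1/(2T)$.

Let $\bar V=I+\sum_iX_iX_i^\top$, summing over the block. Then $\bar\vartheta-\theta^\star=\bar V^{-1}(\sum_iX_iZ_i-\theta^\star)$. By Lemma 5, $\|\bar\vartheta-\theta^\star\|_{\bar V}^2\le CdL$ on all blocks with probability at least $1-1/(2T)$. The baselines in force at time $t$ come from at most $2L$ blocks, given by the binary expansion of $t$. Summing over these blocks proves the lemma. ∎

## Appendix B: Proof of Theorem 4, the master regret bound

Condition on the history before the draw in round $t$, and suppose that $\mathcal O_t$ holds. Write $V=V_{t-1}$, and let $q_t^2$ be the average of $\|X\|_{V^{-1}}^2$ over the members' greedy actions.

The average of $\|X\|_{V^{-1}}^2/q_t^2+\|\theta-\theta^\star\|_V^2/D_t^2$ over the optimistic members is at most $2/p$, with the convention $0/0=0$. Thus some optimistic $\theta'$, with action $X'$, satisfies
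$$\|X'\|_{V^{-1}}\le\sqrt{2/p}\,q_t,\qquad\|\theta'-\theta^\star\|_V\le\sqrt{2/p}\,D_t.$$
For any member $\theta$ with action $X$, we have $J_t(\theta^\star)\le\langle X',\theta'\rangle$ and $\langle X',\theta\rangle\le\langle X,\theta\rangle$. Therefore
$$J_t(\theta^\star)-\langle X,\theta^\star\rangle\le\langle X',\theta'-\theta\rangle+\langle X,\theta-\theta^\star\rangle.$$
Averaging over $\theta$, the conditional expected regret is at most $(2/p+\sqrt{2/p}+1)q_tD_t\le5q_tD_t/p$. Outside $\mathcal O_t$, it is at most $2$.

The elliptical potential lemma (Abbasi-Yadkori et al., 2011) states that $\sum_{t\le T}\|X_t\|_{V_{t-1}^{-1}}^2\le2d\log(1+T/(\lambda d))$ when $\lambda\ge1$ and $|X_t|\le1$. Hence $\mathbb E\sum_tq_t^2\le2dL$. Sum over rounds and apply Cauchy–Schwarz. ∎

## Appendix C: Proof of Lemma 7, the perturbation paths

Write $U_i^j=\sqrt{\omega_i^j}\,\xi_i^j$, where the $\xi_i^j$ are fair signs revealed after the weights $\omega_i^j\in\{0,m/\ell\}$. Represent the initialisation by $d$ additional observations $\sqrt\lambda e_1,\dots,\sqrt\lambda e_d$, with nonpositive indices and all weights equal to $1$. Including these observations in sums,
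$$S_t^j=\sum_{i\le t}U_i^jX_i,\qquad V_t=\sum_{i\le t}X_iX_i^\top,\qquad\sum_j\omega_i^j=m.$$
Put $V_t^j=\sum_{i\le t}\omega_i^jX_iX_i^\top$.

**The weights.** For adapted matrices $0\preceq A_i\preceq I$ with conditional means $\bar A_i$, the process $\operatorname{tr}\exp\sum_{i=1}^t(A_i-2\bar A_i)$ is a supermartingale. This follows from Tropp (2011), since the conditional matrix cumulant $\log\mathbb Ee^{A_i}$ is at most $(e-1)\bar A_i$.

Take $A_i=\omega_i^jX_iX_i^\top/k$ for $i\ge1$, conditioning on the history including $X_i$. Ville's inequality and a union bound over $j$ show that, with probability at least $1-1/T$,
$$V_t^j\preceq\lambda I+2(V_t-\lambda I)+k\log(dmT)I\preceq2V_t\qquad\text{for all }j,t. \tag{14}$$

**Parts 2 and 3.** Fix a unit vector $z\in\mathbb R^m$. Apply Lemma 5, with regulariser $\lambda$, to the signs $\xi_i^j$ and the predictable vectors $z_j\sqrt{\omega_i^j}X_i$. On (14), the resulting matrix $\lambda I+\sum_jz_j^2V_t^j$ is at most $3V_t$. Thus, on (14) and outside an event of probability $\delta$,
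$$\Big\|\sum_jz_jS_t^j\Big\|_{V_t^{-1}}^2\le C\big(dL+\log(1/\delta)\big)\qquad\text{for all }t.$$
There are at most $(em/q)^q$ supports of size $q$, and the unit sphere on each has a $1/2$-net of size at most $5^q$. An operator norm is at most twice its maximum over such a net. A union bound over supports, net points and $q\in[m]$ therefore gives, at a further cost of $1/T$ in probability,
$$\sum_{j\in\mathcal J}\langle v,S_t^j\rangle^2\le C\big(dL+q\log(em/q)\big)\|v\|_{V_t}^2$$
for all $v$, $t$ and $\mathcal J$ with $|\mathcal J|=q$. Taking $q=1$ proves part 3. Part 2 follows from $m\ge C_0dL^3$ and $q\log(em/q)\le2\sqrt{qm}$.

**Part 1.** Fix $t,t',v,v'$ and a choice of sign, and define the predictable scalars
$$\alpha_i=\langle v,X_i\rangle\mathbf 1[i\le t]\pm\langle v',X_i\rangle\mathbf 1[i\le t'].$$
Reveal the signs $\xi_i^j$ one at a time, and consider the running sums $F_j=\sum_i\alpha_iU_i^j$ and $a_j=\sum_i\alpha_i^2\omega_i^j$. Freeze coordinate $j$ before $a_j$ would exceed $A=32$. For $|\kappa|\le1/(8A)$, define
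$$\psi(F,a)=\kappa(F^2-a)+8\kappa^2(A-a)(F^2+A).$$
A step $(F,a)\mapsto(F+y\xi,a+y^2)$ changes $\psi$ by
$$2(\kappa+\nu)Fy\xi+\nu y^2-8\kappa^2y^2(F^2+A),\qquad\text{where }\nu=8\kappa^2(A-a-y^2).$$
Here $0\le\nu\le8\kappa^2A\le|\kappa|$. Since $\mathbb Ee^{z\xi}\le e^{z^2/2}$, the exponential of this change has conditional mean at most $1$. Thus $\exp\sum_j\psi(F_j,a_j)$ is a supermartingale, and
$$\mathbb E\exp\Big(\kappa\sum_j(F_j^2-a_j)\Big)\le e^{8\kappa^2A^2m}.$$
Taking $\varepsilon'=\varepsilon/37$ and $\kappa=\pm\varepsilon'/(16A)$ yields
$$\mathbb P\Big(\Big|\frac1m\sum_j(F_j^2-a_j)\Big|>32\varepsilon'\Big)\le2e^{-(\varepsilon')^2m/32}. \tag{15}$$

Let $\mathcal B(v,v')$ be the bilinear form inside the absolute value in part 1. If (14) holds and $\|v\|_{V_t},\|v'\|_{V_{t'}}\le2$, then no coordinate is frozen, and $m^{-1}\sum_ja_j=\sum_i\alpha_i^2$. The averages in (15) for the two choices of sign then differ by $4\mathcal B(v,v')$. Outside the two exceptional events, $|\mathcal B(v,v')|\le16\varepsilon'$.

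Now take a deterministic net of the Euclidean unit ball with radius $1/(4\sqrt{2T})$ and size at most $e^{CdL}$. For $C_0$ large, a union bound in (15) over pairs of net points and pairs of times costs at most $1/T$. Since $I\preceq V_t\preceq2TI$, every point of the $V_t$-unit ball is within $1/4$ of a net point in that norm. The supremum $\mathcal B^*$ of $|\mathcal B|$ over the two unit balls therefore satisfies
$$\mathcal B^*\le16\varepsilon'+\big(\tfrac14+\tfrac5{16}\big)\mathcal B^*.$$
Hence $\mathcal B^*\le37\varepsilon'=\varepsilon$. ∎

## Appendix D: Proof of Lemma 10, the replay matrices

We use the trace exponential method of Ahlswede and Winter (2002). For symmetric $A,\Delta$ and $\kappa>0$ with $\kappa\|\Delta\|\le1$, the Golden–Thompson inequality gives
$$\operatorname{tr}e^{\kappa(A+\Delta)}\le\operatorname{tr}\big[e^{\kappa A}(I+\kappa\Delta+\kappa^2\Delta^2)\big]. \tag{16}$$
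In each one-step calculation, we write $G=G_u$ and $H=H_u$, and condition on $\mathcal G_u$. Note that $\mathbb E(H-G)^2\preceq\mathbb EG^2\preceq\eta H$ and $\operatorname{tr}H\le d$.

**The first bound.** Stop the process when $\|\Gamma_u\|$ first exceeds $2$. Before stopping, write $\Gamma=\Gamma_{u-1}$ and
$$\Delta=\Gamma_u-\Gamma=-G\Gamma-\Gamma G+G\Gamma G+H.$$
Then $\|\Delta\|\le6\eta$ and $\mathbb E\Delta\preceq-H\Gamma-\Gamma H+(1+2\eta)H$. Also,
$$\mathbb E\Delta^2\preceq4\,\mathbb E\big[G\Gamma^2G+\Gamma G^2\Gamma+(G\Gamma G)^2+H^2\big]\preceq4\eta(6H+\Gamma H\Gamma),$$
so $\operatorname{tr}[e^{\kappa\Gamma}\mathbb E\Delta^2]\le40\eta\operatorname{tr}[He^{\kappa\Gamma}]$. With $\kappa=1/(80\eta)$, inequality (16) gives
$$\mathbb E\operatorname{tr}e^{\kappa\Gamma_u}-\operatorname{tr}e^{\kappa\Gamma}\le\operatorname{tr}\big[H\cdot2\kappa(I-\Gamma)e^{\kappa\Gamma}\big]\le de^\kappa,$$
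because $2\kappa(1-z)e^{\kappa z}\le e^\kappa$ for all real $z$. On stopping, the trace exceeds $e^{2\kappa}$. Stopping therefore has probability at most $2dne^{-1/(80\eta)}$.

**The second bound.** Fix $a$ and $N$, write $\Lambda_u=(I+NH_u)^{-1/2}$, and stop when $\|M_u^a\Lambda_u\|$ first exceeds $\varepsilon$. For a $d\times d$ matrix $A$ with singular values $s_i(A)$, put
$$\Phi(A)=\operatorname{tr}\exp\left(\kappa\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}\right)=2\sum_{i=1}^d\cosh(\kappa s_i(A)),\qquad\kappa=\frac1{\sqrt{6\eta}}.$$
Before stopping, let $A=M_{u-1}^a\Lambda_u$, which is $\mathcal G_u$-measurable. Since $\Lambda_u^2\preceq\Lambda_{u-1}^2$, each singular value of $A$ is at most the corresponding one of $M_{u-1}^a\Lambda_{u-1}$. Hence $\|A\|\le1$ and $\Phi(A)\le\Phi(M_{u-1}^a\Lambda_{u-1})$.

We have $M_u^a\Lambda_u=A+\Delta$, where $\Delta=-GA+(H-G)\Lambda_u$. This increment satisfies $\|\Delta\|\le2\eta$ and
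$$\mathbb E\Delta=-HA,\qquad\mathbb E\Delta\Delta^\top\preceq4\eta H,\qquad\mathbb E\Delta^\top\Delta\preceq2\eta A^\top HA+\frac{2\eta}NI,$$
where the last bound uses $\Lambda_uH\Lambda_u\preceq I/N$.

Let $P=(AA^\top)^{1/2}$, and apply (16) to the block matrices. By the singular value decomposition of $A$, the expected first-order term is $-2\kappa\operatorname{tr}[HP\sinh(\kappa P)]$. The expected second-order term is at most
$$\kappa^2\eta\operatorname{tr}\big[H(4I+2P^2)\cosh(\kappa P)\big]+\frac{\kappa^2\eta}N\Phi(A).$$
Since $P\preceq I$, $6\kappa^2\eta=1$ and $\cosh z-2z\sinh z\le1$, we obtain
$$\mathbb E\Phi(A+\Delta)\le\Big(1+\frac1{6N}\Big)\Phi(A)+d.$$
Starting from $\Phi(0)=2d$, the stopped process has expected potential at most $4dN$ after $N$ steps. On stopping, the potential exceeds $e^{\kappa\varepsilon}$. Stopping therefore has probability at most $4dNe^{-\varepsilon/\sqrt{6\eta}}$.

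Take a union bound over streams, $a$ and $N$. Since $\eta\le1/(C_0L^4)$ and $\varepsilon=1/(200L)$, the total failure probability for both bounds is at most $1/T$ when $C_0$ is large enough. ∎

## Appendix E: Proof of Proposition 3, the failure of exact widths

Put $N=\lceil(32\rho)^2\rceil$ and $T'=\lfloor T/(4KN)\rfloor$. It suffices to show that $\mathbb ER(T)\ge(T'-N)/16$, so assume that $T'>N$.

Take $\theta^\star=(1/4,1/2)$. Offer $\{e_1\}$ for $T/2$ rounds, then $\{e_2\}$ for $N$ rounds, and thereafter $\{0,x\}$, where $x=(-1/2,1/2)$. The reward of $x$ is $1/8$.

Until an action with nonzero second coordinate is replayed, each centre has the form $(y,0)$ with $0\le y\le1/4$, and its update is
$$y\leftarrow(1-\gamma\lambda)y+\gamma t\,(1/4-y)\,\mathbf 1[X_\iota=e_1].$$
In each of the $T/(4k)$ steps with $T/4<t\le T/2$, the gap $z=1/4-y$ becomes at most $(1-\gamma T/4)z+\gamma\lambda/4$. After round $T/2$, therefore,
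$$z\le\frac14\exp\Big(-\frac{T^2}{16\lambda(T+\lambda)}\Big)+\frac\lambda T\le\frac18.$$
Each later step multiplies $y$ by at least $1-\gamma\lambda$. As $\gamma\lambda T/(2k)\le1/2$, we retain $y\ge1/16$, and so $\langle x,\hat\theta^g\rangle\le-1/32$.

Once $x$ is offered, $\|x\|_{V_{t-1}^{-1}}^2\le1/(2N)$, so its bonus is less than $1/32$. The bonus of the action $0$ is zero. The learner thus plays $0$ until some stream replays one of the $N$ observations of $e_2$.

Each replay draw selects such an observation with probability at most $2N/T$, and at most $KT'$ draws occur in rounds $T/2+1,\dots,T/2+T'$. With probability at least $1/2$, none is selected, and the regret is then at least $(T'-N)/8$. ∎
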